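# HOW LONG COMPETENCE SURVIVES DEFERRAL: A TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a cascade retrains its smaller model on the queries that model answered, a deferred skill stops producing training data. We determine how long competence can survive this feedback and how much forced exposure sustains it. The results cover every binary hypothesis class of finite VC dimension and all learning rules that refit on a window of $m$ queries. Exactly three cases occur. Lasting $T$ rounds requires a window of size $\Theta(1)$, $\Theta(\log T)$, or $\Theta(T)$. Lasting indefinitely requires forcing a fraction $0$, $e^{-\Theta(m)}$, or $\Theta(m^{-2})$ of the traffic onto the model. The first case consists of the classes learnable with pure differential privacy, and the first two together are the classes of finite Littlestone dimension. For these, a fixed random regularizer preserves performance with a window polynomial in the dimension, under arbitrary label noise and deferral costs. For linear classifiers in dimension $d$, the best worst-case lifetime is $\Theta(m/d)$ rounds and the critical dose is $\Theta(d^2/m^2)$. Occasional pulses of exposure attain this dose, whereas a constant exposure floor must be at least $m^{-1-O(1/d)}$.

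## 1 INTRODUCTION

Learning-to-defer (L2D) systems divide their traffic between a model and a fallback (Madras et al., 2018; Mozannar & Sontag, 2020). If the model, called the *student*, is retrained on the queries it handled, each routing decision also selects its next training set. Anonymous (2026) showed experimentally that this loop can remove skills from a student. In their image cascades the student is refit on a bounded window, from which deferred classes disappear. They derive a critical exposure dose from a postulated scalar law of competence. That law does not say whether a better learning rule could avoid the loss.

For example, suppose the student learns a threshold. Queries close to the threshold are rare, so a window occasionally misses them. The refit student then errs on these queries, the router defers them, and later windows omit them. The next closest queries are now open to the same accident:

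$$\text{sampling error}\longrightarrow\text{deferral}\longrightarrow\text{missing data}\longrightarrow\text{larger error}.\tag{1}$$

We ask when some learning rule can stop this process, and what exposure is needed when none can. Both answers are determined by the hypothesis class.

**Contributions.** (i) **A classification of retention.** Every class of finite VC dimension falls into one of three regimes, with matching upper and lower rates for the window size and the critical dose. The boundaries are finiteness of the representation dimension and of the Littlestone dimension. One formula gives the required window, up to a polynomial, for every class and horizon.

(ii) **A student that retains its skills.** For classes of finite Littlestone dimension we construct a data-independent regularizer under which sampling errors do not accumulate. It needs no replay, stored checkpoint, or forced exposure.

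(iii) **Optimal exposure schedules.** For linear classifiers we determine the lifetime and the critical dose, including their dependence on dimension. Concentrating exposure in pulses improves polynomially on every constant floor once the dimension exceeds a constant.

## 2 RELATED WORK

**Learning to defer.** Recent work treats changing or drifting experts (Duy et al., 2026; Mou et al., 2026). Huang & Vishnoi (2026) and Anonymous (2026) let delegation change competence through prescribed dynamics. We take the skill-level router, the windowed student, and exposure floors from the latter, and optimize over all learning rules.

**Performative prediction and selective feedback.** Retraining is usually analyzed through performative stability (Perdomo et al., 2020; Farina & Perdomo, 2026). Stability does not imply retention here, because a student that is always deferred is stable. Apple tasting (Helmbold et al., 2000) also reveals labels on only one action, but lets the learner keep its history.

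**Bounded retention and self-consuming training.** Immorlica et al. (2024) show that a learner can carry old information forward by curating a short window. Our lower bounds allow such encoding and, like theirs, count the possible windows. Shumailov et al. (2024) study collapse under training on generated data. Dmitriev et al. (2025) characterize online learning when labels may replay earlier predictions. In our lower bounds every label is correct, and the loss comes from selection alone.

**Private and online learning.** The representation dimension characterizes pure private learning (Beimel et al., 2019). Finite Littlestone dimension characterizes online learning and approximate private learning (Littlestone, 1988; Alon et al., 2022); see Moran & Yan (2026) for nearly linear private sample bounds. Feldman & Xiao (2015) compare and separate the two dimensions. We prove no new privacy result.

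**Techniques.** Our ranks are a finite version of the Cantor–Bendixson derivative. The counting behind them follows specifying sets (Hegedűs, 1995) and irreducibility (Ghazi et al., 2021; Lyu, 2025). Fixed random perturbations come from Kalai & Vempala (2005), and reuse of a seed from replicable learning (Impagliazzo et al., 2022). We need an additional argument because each output of the student determines its next data distribution.

## 3 ROUTING, EXPOSURE, AND A BOUNDED WINDOW

### 3.1 THE RETRAINING LOOP

Let $X$ be countable and let $\mathcal H\subseteq\{0,1\}^X$ have VC dimension $1\le d<\infty$. An *environment* consists of a distribution $P$ on $X\times\{0,1\}$, a partition of $X$ into skills $j$ of mass $p_j$, and deferral costs $c_j\in[0,1]$. The cost $c_j$ is the fallback's error plus its call penalty. A classifier $h$ *passes* skill $j$ if its conditional error there satisfies $e_j(h)\le c_j$. When a fraction $v_j$ of skill $j$ is kept with the student, the system cost and its minimum over $v$ are

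$$C(v,h)=\sum_jp_j\big[v_je_j(h)+(1-v_j)c_j\big],\qquad J(h)=\sum_jp_j\min\{e_j(h),c_j\}.\tag{2}$$

In each round $t=0,1,\dots$, there are $m$ independent queries from $P$. A query of skill $j$ is kept independently with probability $v_{t,j}$. The *window* $S_t$ lists the kept queries and their labels. Round $0$ is a bootstrap with $v_0\equiv1$.

The student computes $h_{t+1}$ from $S_t$, the index $t$, and a random seed independent of the environment and traffic. It may output any classifier. It knows $\mathcal H$ and the problem parameters, but it is not given the environment, the deferred queries, or its earlier classifiers.

A router may choose $v_t$ using the environment and the entire history. The *greedy* router keeps exactly the skills that $h_t$ passes. A *floor* $\rho$ additionally sets $v_{t,j}=\rho$ on the failed skills. A kept query from a failed skill is *forced*. The *dose* over $T$ rounds is the expected number of forced queries in rounds $1,\dots,T-1$, divided by $mT$.

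Under greedy routing, $C(v_t,h_t)=J(h_t)$, and therefore

$$J(h_{t+1})\le C(v_t,h_{t+1})=J(h_t)+\sum_jp_jv_{t,j}\big[e_j(h_{t+1})-e_j(h_t)\big].\tag{3}$$

Exact risk minimization on the kept traffic would thus never increase $J$. The question is whether sampling errors accumulate.

### 3.2 WHAT IT MEANS TO MAINTAIN COMPETENCE

Fix $c\in(0,\frac12)$ and $0<\epsilon\le c/4$. An environment is *standard* if its labels come from a member of $\mathcal H$ and every $c_j$ equals $c$. All its skills can be mastered at once, and the skills that $h$ fails have mass at most $J(h)/c$. A student and router *maintain competence for $T$ rounds* if

$$\frac1T\sum_{t=1}^T\mathbb E\,J(h_t)\le\epsilon\quad\text{in every standard environment.}\tag{4}$$

The *required window* $m(T)$ is the least $m\ge1$ for which some student achieves (4) under greedy routing. The *critical dose* $\delta(m)$ is the infimum of those $\delta$ such that, for every $T$, some student and router achieve (4) with dose at most $\delta$ in every standard environment.

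The *Littlestone dimension* $\ell$ is the supremum of the depths of complete binary trees shattered by $\mathcal H$. Such a tree has points at its nodes and labels $0,1$ on the two edges leaving each node, and each branch is consistent with a member of $\mathcal H$. The *representation dimension* is

$$R=-\ln\ \sup_\Pi\ \inf_P\ \Pr_{g\sim\Pi}\big[\mathrm{err}_P(g)\le c\big],$$

where $\Pi$ ranges over distributions on classifiers and $P$ over distributions realizable by $\mathcal H$. Up to constants, this is the quantity of Beimel et al. (2019). We have $d\le\ell=O(R)$ (Lemma 10). Throughout, $K$ denotes a sufficiently large constant depending at most on $c$, and may change between statements.

## 4 RESULT 1: RETENTION HAS EXACTLY THREE REGIMES

**Theorem 1 (Trichotomy).** *Fix $\mathcal H$, $c$, and $\epsilon$. As $T\to\infty$ and $m\to\infty$, the required window and the critical dose are as follows.*

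| Class | Required window $m(T)$ | Critical dose $\delta(m)$ |
|---|---|---|
| $R<\infty$ | $\Theta(1)$ | $0$ |
| $R=\infty,\ \ell<\infty$ | $\Theta(\log T)$ | $e^{-\Theta(m)}$ |
| $\ell=\infty$ | $\Theta(T)$ | $\Theta(m^{-2})$ |

All three regimes occur. Finite classes are in the first. Indicators of lines in the planes $\mathbb F_p^2$, taken together over all primes $p$, are in the second (Feldman & Xiao, 2015). Thresholds and linear classifiers are in the third.

Combining Theorem 1 with the characterizations in Section 2 gives two equivalences. A bounded window suffices for all horizons exactly when the class is learnable with pure differential privacy. A window of size $o(T)$ suffices exactly when it is learnable with approximate differential privacy.

A large finite class can behave like the later regimes over practical horizons. The next result locates the transitions, with constants that do not depend on the class.

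**Theorem 2 (Every class and horizon).** *Let*

$$M=d+\min\{T,\ell\}+\min\{\ln T,R\}.$$

*Then $m(T)=\Omega\big(\sqrt{M/\ln M}\big)$ and $m(T)=O\big(M^7\ln^4M\big)$, with constants depending only on $c$ and $\epsilon$.*

The lower bounds also hold for stronger students. Allow a helper who knows the environment and the history to give the student $B$ bits of *advice* at each refit. This covers any learner that carries $B$ bits of state between rounds. Write $\gamma=2\epsilon/c\le\frac12$.

**Proposition 3 (Limits of all students and routers).** *Suppose a student with $B$ bits of advice and some router maintain competence for $T$ rounds with dose at most $\delta$.*

*(a) If $\ell\ge Km(B+m\ln 2m)$, then $\frac1T+m\delta\ge\frac1{8m}$.*

*(b) If $R\ge B+2m+4$, then $\frac1T+m\delta\ge\frac14(1-\gamma)^m$.*

*(c) In all cases, $d\le K(B+m\ln2m)$.*

In particular, no finite state improves the rates in Theorem 1. The proof of (a) arranges skills along a random branch of a Littlestone tree. Examples near the root reveal nothing about labels further down. The deepest surviving skill is therefore lost as soon as one window misses it.

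## 5 RESULT 2: A FIXED REGULARIZER STOPS ERRORS FROM ACCUMULATING

The upper bound for Littlestone classes does not need a standard environment. Labels may be noisy, costs may differ across skills, and the class may be unable to fit all skills at once.

**Theorem 4 (Retention in arbitrary environments).** *Let $\ell<\infty$ and $\alpha,\beta\in(0,\frac12)$. There is a student, which ignores the round index, such that the following holds whenever*

$$m\ge\frac{K\ell^2}{\alpha^2}\Big(\ell\ln\frac\ell\alpha+\ln\frac1\beta\Big)^4\Big(\ell+\ln\frac T\beta\Big).$$

*In every environment, for every fixed initial exposure $v_0$ followed by greedy routing, with probability at least $1-\beta$,*

$$J(h_t)\le\inf_{h\in\mathcal H}C(v_s,h)+\alpha\quad(0\le s<t\le T),\qquad J(h_t)\le J(h_s)+\alpha\quad(1\le s<t\le T).$$

With $s=0$ and $v_0\equiv1$, the system stays within $\alpha$ of the best error in $\mathcal H$ for exponentially many rounds. This is the usual guarantee for a student trained on all traffic.

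The student minimizes empirical error plus a penalty fixed before deployment. The first part of the penalty favors classifiers that are approximate limits of other classifiers. It confines the student, in each environment, to $(\ell/\alpha)^{O(\ell)}$ candidates. The second part is a random bonus for each classifier, reused in every round. It makes long chains of near-ties unlikely, and by (3) only such chains can raise the penalized cost substantially.

Plain empirical risk minimization (ERM) also achieves logarithmic dependence on $T$, but can need an exponentially larger window.

**Proposition 5 (Unregularized students).** *(a) Every ERM over $\mathcal H$ satisfies the conclusion of Theorem 4 when $m\ge K(32/\alpha)^{2^{\ell+1}}(\ell+\ln(T/\beta))$. (b) For each $\ell\ge1$, some ERM over a class of Littlestone dimension $\ell$ needs $m\ge2^\ell$ to maintain competence for $2^{\ell+2}$ rounds under greedy routing.*

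Eventually an unrepresentative window occurs. When $R$ is finite, the student can notice that its window has shrunk and guess until the router accepts it again.

**Proposition 6 (Permanent retention).** *If $R<\infty$ and $m\ge K\ell^6R\,\epsilon^{-2}\ln^5(\ell/\epsilon)$, a single student maintains competence for every $T$ under greedy routing.*

## 6 RESULT 3: PULSES OF EXPOSURE OUTPERFORM CONSTANT FLOORS

In the third regime the loss is slow, and a few forced examples undo many rounds of it.

**Proposition 7 (Slow loss and pulsed repair).** *(a) Some student satisfies $\mathbb EJ(h_t)\le td/m$ under greedy routing in every standard environment. (b) Let $m\ge2d/\epsilon$. Apply the floor $\min\{1,Kd\ln(1/\epsilon)/(\epsilon m)\}$ once every $\lfloor\epsilon m/(2d)\rfloor$ rounds, and route greedily otherwise. Then some student maintains competence for every $T$ with dose $O\big(d^2\ln(1/\epsilon)/(\epsilon m^2)\big)$.*

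For linear classifiers these bounds are optimal, up to the factor $\ln(1/\epsilon)$ in the dose.

**Theorem 8 (Linear classifiers).** *Let $\mathcal H$ consist of the classifiers $\mathbf 1\{\langle w,x\rangle\ge0\}$ on $\mathbb Q^d$, with $d\ge2$ and $m\ge2d/\epsilon$. The following hold with constants depending only on $c$.*

*(a) The longest horizon for which some student maintains competence under greedy routing is $\Theta(\epsilon m/d)$.*

*(b) $\dfrac{d^2}{K\epsilon m^2}\le\delta(m)\le\dfrac{Kd^2\ln(1/\epsilon)}{\epsilon m^2}$.*

*(c) If a constant floor $\rho$ allows competence to be maintained for every $T$, then $\rho\ge m^{-1}(8m)^{-1/r}$, where $r=\lceil(\frac12-c)\lfloor d/2\rfloor\rceil$.*

For fixed $d$ and $\epsilon$, the pulsed floor has time average $O(m^{-2})$. Part (c) shows that a constant floor must be polynomially larger whenever $r\ge2$. Recovering a skill can require $\Omega(d)$ examples in the same window, and a thin constant floor rarely supplies them together.

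A second remedy changes what the student sees. It uses unlabelled inputs to build a finite list of candidates, as in private learning with public data (Alon et al., 2019).

**Proposition 9 (Logging deferred inputs).** *Suppose the student also sees all $m$ inputs of the round, without labels for the deferred ones. Then a window of size $(d/\epsilon)^{O(d)}$ maintains competence for every $T$ under greedy routing.*

## 7 IMPLICATIONS AND SCOPE

**Test retention over many refits.** A linear student can generalize well in every round and still lose its skills. In the worst case, doubling its window only doubles its lifetime.

**Schedule exposure in time.** The average floor does not determine whether competence survives. The same average can succeed in pulses and fail when spread evenly.

**Scope.** The results concern binary labels, stationary traffic, and students refit on one window. They do not model interference between gradient updates, and a student able to store its classifier exactly could simply freeze it. The bounds are worst-case; the linear lower bound uses a number of skills proportional to $m$. The students constructed here need not be computationally efficient. The exponents in Theorem 2 do not match, and we leave their optimal values open.

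## 8 CONCLUSION

For a student refit on what it serves, the hypothesis class determines whether competence can last indefinitely, exponentially long in the window size, or only linearly long. The same division determines the exposure needed to sustain it. Linear classifiers lie in the last regime, where pulsed exposure achieves the optimal rate.

## A STANDARD TOOLS

We use three published facts about families of VC dimension at most $d$, where $d\ge1$.

**(T1) Nets** (Blumer et al., 1989). For $\alpha,\beta\in(0,\frac12)$, an i.i.d. sample of size at least $K(d\ln\frac1\alpha+\ln\frac1\beta)/\alpha$ meets every member of mass greater than $\alpha$, with probability at least $1-\beta$.

**(T2) Uniform convergence** (Talagrand, 1994). In an i.i.d. sample of size $m$, every member's frequency is within $\eta$ of its mass, except with probability $\exp(Kd-m\eta^2/K)$.

**(T3) The one-inclusion rule** (Haussler et al., 1994). There is a deterministic, order-independent prediction rule with the following property. In any realizable list of examples, at most $d$ are mispredicted when the rule is given all the others.

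We apply (T1) and (T2) to queries together with their keep decisions, conditionally on the past. The events "the query is kept and $h$ errs on it" have VC dimension no larger than that of the class containing $h$.

Put $c'=c/(c+\frac12)\in(c,\frac12)$ and $\chi=2(\frac12-c')^2$. By Hoeffding's inequality, among $k$ or more fair coins,

$$\Pr[\text{the fraction of heads is at most }c']\le e^{-\chi k}.\tag{5}$$

Along a uniformly random branch of a shattered tree, each point is determined before its label is drawn. The errors of any fixed classifier along the branch are therefore independent fair coins.

**Lemma 10.** *We have $d\le\ell\le R/\chi$. If $R<\infty$ and $\alpha\in(0,\frac12)$, there is a distribution on classifiers that, for every realizable $P$, gives error at most $\alpha$ with probability at least $e^{-KR\ln(1/\alpha)}$.*

*Proof.* A shattered set gives a shattered tree, so $d\le\ell$. Take $P$ uniform on a random branch of a shattered tree of depth $k$. By (5), every $\Pi$ has success probability at most $e^{-\chi k}$ on some branch. Hence $R\ge\chi\ell$.

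The second claim follows by boosting (Freund & Schapire, 1997; Beimel et al., 2019). Choose $\Pi$ with success probability at least $e^{-R}/2$ for every realizable $P$, and draw $g_1,\dots,g_n$ independently from it. Let $s_i(x)$ be the number of $g_1,\dots,g_i$ that are correct at $x$ minus the number that are wrong. Set $w_i=(c/(1-c))^{s_i/2}$.

With probability at least $(e^{-R}/2)^n$, every $g_{i+1}$ has error at most $c$ under $P$ reweighted by $w_i$. Each step then multiplies $\mathbb E_Pw_i$ by at most $2\sqrt{c(1-c)}<1$. The majority vote errs only where $w_n\ge1$, so $n=O(\ln(1/\alpha))$ suffices. Since $R\ge\chi$, the probability has the stated form. □

## B PROOFS FOR SECTION 4

### B.1 LADDERS OF SKILLS

Consider a possibly random standard environment containing $u$ *ladders*. Each ladder consists of $n$ skills, its *rungs*, numbered $1,\dots,n$. Every rung has mass $p=\gamma/(un)$. Fix an integer $r\ge1$.

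- The *height* $f_t^i$ of ladder $i$ is the largest $j$ such that $S_t$ contains at least $r$ examples from its rungs $j,\dots,n$. It is $0$ if there is no such $j$.
- The classifier $h_{t+1}$ is *lucky* if it passes a rung above $f_t^i$ in some ladder $i$. Let $\phi=\frac1T\sum_{t=1}^T\Pr[h_t\text{ is lucky}]$.
- A *burst* is a pair $(t,i)$, with $1\le t<T$, such that at least $r$ queries of ladder $i$ are forced in round $t$. Let $b$ be the expected number of bursts divided by $uT$. A dose of at most $\delta$ implies $b\le m\delta/u$.

**Lemma 11.** *If (4) holds, then $\frac1T+b+2\phi\ge(1-p)^m/(2n)$.*

*Proof.* Put $\pi=(1-p)^m$. Fix a ladder $i$ and a round $1\le t<T$. Let $A_t$ be the event that $f^i_{t-1}\ge1$ and round $t$ has no query from rung $f^i_{t-1}$. Then $\Pr[A_t]=\pi\Pr[f^i_{t-1}\ge1]$.

Suppose $h_t$ is not lucky and $(t,i)$ is not a burst. Every example of $S_t$ above rung $f^i_{t-1}$ is then forced, so there are fewer than $r$ of them. The height does not increase, and on $A_t$ it decreases. In the remaining cases it increases by at most $n-\mathbf 1_{A_t}$. Thus

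$$f^i_t-f^i_{t-1}\le-\mathbf 1_{A_t}+n\,\mathbf 1\{h_t\text{ is lucky or }(t,i)\text{ is a burst}\}.$$

Take expectations, sum over $t$, and average over $i$. Using $f_0^i\le n$ and $\mathbb Ef^i_{T-1}\ge\pi\Pr[f^i_{T-1}\ge1]$, we obtain

$$s:=\frac1{uT}\sum_{i=1}^u\sum_{t=0}^{T-1}\Pr[f_t^i\ge1]\le\frac n\pi\Big(\frac1T+\phi+b\Big).$$

Unless it is lucky, $h_{t+1}$ fails every rung of each ladder with $f_t^i=0$. Each such ladder contributes $c\gamma/u=2\epsilon/u$ to $J$. So (4) gives $\epsilon\ge2\epsilon(1-s-\phi)$, that is, $s+\phi\ge\frac12$. Since $n/\pi\ge1$, the claim follows. □

### B.2 LADDERS FROM TREES

Call $\nu$ trees *jointly shattered with anchor* $(x_0,y_0)$ if every choice of one branch per tree, together with $(x_0,y_0)$, is consistent with a member of $\mathcal H$. The points in such a choice are distinct, since a repeated point could otherwise be given conflicting labels.

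Suppose the trees have depth $nk$. Choose their branches independently and uniformly, and cut each into $n$ consecutive blocks of $k$ examples, numbered from the root. Spread mass $\gamma$ uniformly over these examples and put mass $1-\gamma$ on the anchor. The anchor and all unused points form one skill. We form the other skills in one of two ways.

- *Separate ladders.* Take $u=\nu$ and $r=1$. Rung $j$ of ladder $i$ is block $j$ of tree $i$.
- *One merged ladder.* Take $u=1$ and $r=\lceil(\frac12-c)\nu\rceil$. Rung $j$ is the union of all the $j$th blocks.

**Lemma 12.** *In both constructions, for every router and every student with $B$ bits of advice,*

$$\phi\le un\,2^B(\nu nk+2)^m e^{-\chi k}.$$

*Proof.* A *pattern* is a list of at most $m$ positions, each being the anchor or a pair (tree, depth). There are at most $(\nu nk+2)^m$ patterns. Every window is obtained by reading the random branches at the positions of some pattern.

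Fix the seed, the round, an advice string, a pattern, and a rung $j$ above the height that this pattern gives its ladder. Call a tree of that ladder *unseen* if the pattern has no position in its blocks $j,\dots,n$. Condition on all branch labels except those in blocks $j,\dots,n$ of the unseen trees. This fixes the classifier computed from the pattern and advice. Its errors on the $j$th blocks of the unseen trees are independent fair coins.

For separate ladders, the ladder's tree is unseen, and passing requires an error fraction of at most $c$ on these coins. For the merged ladder, at least $\nu-r+1>(\frac12+c)\nu$ trees are unseen. Passing allows at most $c\nu k$ errors, which is a fraction at most $c'$ of these coins. In both cases (5) bounds the probability of passing by $e^{-\chi k}$. A union bound over advice, patterns, and rungs finishes the proof. □

Take $n=\lceil2\gamma m/u\rceil$, so that $p\le1/(2m)$ and $(1-p)^m\ge\frac12$. If $k$ is large enough that Lemma 12 gives $\phi\le1/(16n)$, then Lemma 11 yields

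$$\frac1T+b\ge\frac1{8n}.\tag{6}$$

### B.3 THE MAIN STATEMENTS

**Proof of Proposition 3.** (a) Use separate ladders with $\nu=1$, so that $n\le m$. We need $16n^22^B(nk+2)^m\le e^{\chi k}$, which holds for some $k=O(B+m\ln2m)$. By assumption, $\mathcal H$ shatters a tree of depth $nk+1$. Take its root with label $0$ as the anchor, and use the subtree below that edge. Apply (6) with $b\le m\delta$.

(b) Fix $x_0\in X$ and define $\Pi$ as follows. Draw the student's seed. Choose uniformly a round $t\in\{0,\dots,T-1\}$, an advice string, a label $y$, and a length $s\in\{0,\dots,m\}$. Run the student on $s$ copies of $(x_0,y)$, and set the value of its output at $x_0$ to $y$.

Let $z=2^{-B-m-4}/(m+1)$. The assumption gives $e^{-R}<z$, so some realizable $P'$ has $\Pi\{\mathrm{err}_{P'}\le c\}<z$. This $P'$ is not concentrated on $x_0$, since the probability would then be $\frac12$. Let $y_0$ be the label that its target gives to $x_0$.

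Put mass $1-\gamma$ on $(x_0,y_0)$ and mass $\gamma$ on $P'$ conditioned on $x\ne x_0$. Use the two skills $\{x_0\}$ and $X\setminus\{x_0\}$, and view the second as a ladder with $u=n=r=1$. A lucky classifier is computed from copies of $(x_0,y_0)$ alone. Once its value at $x_0$ is set to $y_0$, its error under $P'$ is at most $c$. Summing over advice strings and lengths gives

$$\phi\le2^{B+1}(m+1)z=2^{-m}/8\le(1-\gamma)^m/8.$$

Lemma 11 now gives the claim.

(c) Use a single skill, uniform on a shattered set of size $d$, with uniformly random labels. For a fixed seed and round, the output lies in a list of at most $2^B(2d+1)^m$ classifiers that does not depend on the target. By (4), the student passes with average probability at least $1-\epsilon/c\ge\frac34$. Hence (5) gives $2^B(2d+1)^me^{-\chi d}\ge\frac34$, which implies the bound. □

The next two proofs use Theorem 4 and Propositions 6 and 7, whose proofs in Appendices C and D do not depend on them.

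**Proof of Theorem 1.** The first row is Proposition 6.

In the second row, both lower bounds follow from Proposition 3(b), by setting $\delta=0$ and by letting $T\to\infty$. For the upper bounds, apply Theorem 4 with $\alpha=\beta=\epsilon/2$. In a standard environment it gives $\mathbb EJ(h_t)\le\epsilon$ for all $t\le\tau$, where $\tau=e^{\Omega(m)}$. Thus $m(T)=O(\log T)$. Now keep all traffic in rounds $\tau,2\tau,\dots$. Every block of $\tau$ rounds has the law of the first block, and the dose is at most $1/\tau$.

In the third row, the lower bounds follow in the same way from Proposition 3(a). The upper bounds are Proposition 7. □

**Proof of Theorem 2.** Apply Proposition 3 with $B=\delta=0$ and $m=m(T)$. Its three parts give $\min\{T,\ell\}=O(m^2\ln2m)$, $\min\{\ln T,R\}=O(m)$, and $d=O(m\ln2m)$. Hence $M=O(m^2\ln2m)$, which is the lower bound.

If $T\le\ell$, Proposition 7(a) gives $m(T)\le\lceil dT/\epsilon\rceil=O(M^2)$. Otherwise $\ell\le M$, and either $\ln T\le M$ or $R\le M$. Theorem 4 or Proposition 6, respectively, gives $m(T)=O(M^7\ln^4M)$. □

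## C PROOFS FOR SECTION 5

Write $\mathrm{dist}(h,g)=P(h(x)\ne g(x))$. Both $J$ and $C(v,\cdot)$ are $1$-Lipschitz in this distance. Set

$$\Delta=\frac{\alpha}{4(\ell+1)},\qquad k=\Big\lceil\frac{K\ell}\Delta\ln\frac1\Delta\Big\rceil\ge\ell,\qquad N=(\ell+1)(k+1)^\ell,$$

$$L=\ln\frac{6N}\beta,\qquad\sigma=\frac\Delta L,\qquad\eta=\frac{\sigma}{36L}.$$

### C.1 RANKS CONFINE THE STUDENT TO A FINITE SET

For a class $\mathcal F$, let $\partial\mathcal F$ consist of all classifiers $g$ such that, on every set of at most $k$ points, at least two distinct members of $\mathcal F$ agree with $g$. This operation is monotone in $\mathcal F$. The empty class has Littlestone dimension $-1$.

**Lemma 13.** *Let $\mathcal F$ have Littlestone dimension at most $s$, where $0\le s\le k$. Then (a) $\partial\mathcal F$ has Littlestone dimension at most $s-1$; (b) $\mathcal F$ is countable; and (c) if $\partial\mathcal F=\emptyset$, then $|\mathcal F|\le(k+1)^s$.*

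*Proof.* (a) Suppose $\partial\mathcal F$ shatters a tree of depth $s$. Each branch is then consistent with two distinct members of $\mathcal F$. Appending to each branch a point where they differ gives a tree of depth $s+1$ shattered by $\mathcal F$, a contradiction.

We prove (b) and (c) by induction. For $s=0$ the class has at most one member. For $s\ge1$ and each $x$, at least one of the two restrictions of $\mathcal F$ at $x$ has dimension at most $s-1$. Choose $g(x)$ so that $\mathcal F_x=\{h\in\mathcal F:h(x)\ne g(x)\}$ is such a restriction. Then $\mathcal F\subseteq\{g\}\cup\bigcup_x\mathcal F_x$, which proves (b).

If $\partial\mathcal F=\emptyset$, there is a set $I$ of at most $k$ points on which at most one member of $\mathcal F$ agrees with $g$. Every $\partial\mathcal F_x$ is also empty. Therefore

$$|\mathcal F|\le1+\sum_{x\in I}|\mathcal F_x|\le1+k(k+1)^{s-1}\le(k+1)^s.\qquad\square$$

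Let $\mathcal H_0=\mathcal H$ and $\mathcal H_{s+1}=\partial\mathcal H_s$, so that $\mathcal H_{\ell+1}=\emptyset$. Let $\mathcal H^+=\bigcup_{s\le\ell}\mathcal H_s$, and define $\mathrm{rk}(g)=\max\{s:g\in\mathcal H_s\}$. These objects do not depend on the environment.

Given an environment, call $h\in\mathcal H^+$ *isolated* if no member of higher rank is at distance at most $\Delta$ from it. Let $G$ be the set of isolated classifiers.

**Lemma 14.** $|G|\le N$.

*Proof.* Let $G_s$ be the isolated classifiers of rank $s$, and suppose $g\in\partial G_s$. Then $g\in\mathcal H_{s+1}$. The sets $\{h\ne g\}$, for $h\in\mathcal H_s$, have VC dimension at most $\ell$. By (T1), some set of at most $k$ points meets all of them that have mass greater than $\Delta$. A member of $G_s$ agrees with $g$ on this set, so it is within distance $\Delta$ of $g$. This contradicts isolation. Thus $\partial G_s=\emptyset$, and Lemma 13(c) applies to each of the $\ell+1$ ranks. □

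### C.2 FIXED RANDOM BONUSES PREVENT GRADUAL INCREASES

**Lemma 15.** *Let $G$ be a nonempty set with $|G|\le N$, and let $L\ge1$. Suppose $A:G\times G\to\mathbb R$ and $a:G\to\mathbb R$ satisfy $A(h,g)\ge a(g)=A(g,g)$ for all $h,g$. Let $E_g$ be independent exponential variables of mean one, and put $U(g)=a(g)-E_g$. Call a step $h\to g$ allowed if*

$$A(h,g)-E_g\le\min_{g'\in G}\{A(h,g')-E_{g'}\}+\frac1{6L}.$$

*With probability at least $1-2Ne^{-L}$, we have $U(g)\le U(h)+1$ whenever $g$ can be reached from $h$ by allowed steps.*

*Proof.* Put $W_h=\sum_ge^{-A(h,g)}$ and $z_h=\ln(L/W_h)$. By independence,

$$\Pr\Big[\min_g\{A(h,g)-E_g\}>z_h\Big]=\prod_g\big(1-e^{z_h-A(h,g)}\big)_+\le e^{-L}.$$

The same minimum is always at most $U(h)$. Outside an event of probability $Ne^{-L}$, every allowed step therefore satisfies

$$A(h,g)-E_g\le y_h:=\min\{U(h),z_h\}+\frac1{6L}.$$

Call a step *open* if it satisfies this inequality. Whether $h\to g$ is open depends only on $E_h$ and $E_g$.

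Let $\kappa=6L-1$. The variable $A(h,g)-E_g$ is at least $U(g)$, and its density at $y$ is at most $e^{y-A(h,g)}$. Also, $(\kappa+1)y_h\le\kappa U(h)+z_h+1$. Hence

$$\sum_{g\ne h}\mathbb E\big[e^{\kappa U(g)}\mathbf 1\{h\to g\text{ is open}\}\,\big|\,E_h\big]\le\frac{W_he^{(\kappa+1)y_h}}{\kappa+1}\le\frac e6\,e^{\kappa U(h)}\le\frac12e^{\kappa U(h)}.\tag{7}$$

Fix $g_0$. Let $Z_n$ be the sum of $e^{\kappa U(g_n)}$ over all open paths $g_0\to\dots\to g_n$ with distinct vertices. For a fixed sequence of vertices, condition on their exponential variables. Those of all other vertices remain independent, so (7) bounds the contribution of its extensions. By induction, $\mathbb E[Z_n\mid E_{g_0}]\le2^{-n}e^{\kappa U(g_0)}$.

By Markov's inequality applied to $\sum_{n\ge1}Z_n$, some such path ends with $U(g_n)>U(g_0)+1$ with probability at most $e^{-\kappa}\le e^{-L}$. Take a union bound over $g_0$. Finally, erasing loops turns any allowed path into one with distinct vertices and the same endpoints. □

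### C.3 THE STUDENTS

**Proof of Theorem 4.** The seed supplies independent mean-one exponentials $E_g$ for $g\in\mathcal H^+$. Define

$$\Lambda_0(g)=3\Delta(\ell-\mathrm{rk}(g)),\qquad\Lambda(g)=\Lambda_0(g)-\sigma\min\{E_g,L\}\in[-\Delta,3\ell\Delta].$$

The score of $g$ is $\frac1m\#\{\text{errors of }g\text{ on }S_t\}+\Lambda(g)$. The student outputs the first member of $\mathcal H^+$, in a fixed enumeration, whose score is within $\eta$ of the infimum.

Call round $t$ *representative* if, for every $g\in\mathcal H^+$, the first term of the score is within $\eta$ of $\sum_jp_jv_{t,j}e_j(g)$. Apply (T2) to each $\mathcal H_s$. Given the seed and the past, a round fails to be representative with probability at most $\exp(K\ell-m\eta^2/K)$. In a representative round,

$$C(v_t,h_{t+1})+\Lambda(h_{t+1})\le C(v_t,g)+\Lambda(g)+3\eta\qquad\text{for all }g\in\mathcal H^+.\tag{8}$$

This forces $h_{t+1}\in G$. Indeed, moving to a classifier of higher rank within distance $\Delta$ would raise $C$ by at most $\Delta$ and lower $\Lambda$ by at least $2\Delta$. That contradicts (8), since $3\eta<\Delta$.

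Let $v(h)$ be the greedy exposure for $h$. Apply Lemma 15 with

$$A(h,g)=\frac{C(v(h),g)+\Lambda_0(g)}\sigma,\qquad a(g)=\frac{J(g)+\Lambda_0(g)}\sigma.$$

Its hypotheses follow from (2), and $G$, $A$, and $a$ do not depend on the seed. Call the seed *good* if the lemma's conclusion holds and $E_g\le L$ throughout $G$. This has probability at least $1-3Ne^{-L}=1-\beta/2$. For a good seed, $\sigma U=J+\Lambda$ on $G$.

Suppose the seed is good, rounds $s,\dots,t-1$ are representative, and routing is greedy after round $s$. Since $3\eta/\sigma\le1/(6L)$, inequality (8) shows that $h_{s+1}\to\dots\to h_t$ is an allowed path. For every $g\in\mathcal H^+$,

$$J(h_t)+\Lambda(h_t)\le J(h_{s+1})+\Lambda(h_{s+1})+\sigma\le C(v_s,g)+\Lambda(g)+3\eta+\sigma.$$

Using the range of $\Lambda$ and $3\eta+\sigma\le2\Delta$, we conclude that

$$J(h_t)\le C(v_s,g)+3(\ell+1)\Delta\le C(v_s,g)+\alpha\qquad\text{for all }g\in\mathcal H^+.\tag{9}$$

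This holds whatever the exposure $v_s$ is. Taking $g\in\mathcal H$, or $g=h_s$ when $s\ge1$, gives the two conclusions.

Finally, $\eta^{-2}=O(\ell^2L^4/\alpha^2)$ and $L=O(\ell\ln(\ell/\alpha)+\ln(1/\beta))$. The assumed window therefore makes all $T$ rounds representative with probability at least $1-\beta/2$. □

**Proof of Proposition 5.** (a) We use a splitting argument of the kind in Mendelson & Vershynin (2003). Let $\zeta=(\alpha/32)^{2^\ell}$. Call a set of classifiers *separated* if their values of $J$ differ pairwise by at least $\zeta$.

In a separated set of size $n\ge2$, the mean distance between two independent uniform members is at least $\zeta(n^2-1)/(3n)\ge\zeta n/4$. This mean equals $\mathbb E_x[2\pi_x(1-\pi_x)]$, where $\pi_x$ is the fraction of members predicting $1$ at $x$. So some point splits the set into two parts, each of size at least $\zeta n^2/8$. At least one part has smaller Littlestone dimension. Induction on the dimension, with the trivial base case $n=1$, gives $(\zeta n/8)^{2^\ell}\le\zeta/8$. Thus every separated subset of $\mathcal H$ has $\zeta n\le\alpha/4$.

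By (T2), with probability at least $1-\beta$ all empirical errors in all $T$ rounds are accurate to $\zeta/2$. Then $J(h_{s+1})\le\inf_{h\in\mathcal H}C(v_s,h)+\zeta$, so $J$ rises by at most $\zeta$ per round. Suppose it rises by $D>0$ from a value $J_0$. It must visit each interval $(J_0+2i\zeta,J_0+(2i+1)\zeta]$ with $0\le2i\zeta<D$. This produces a separated set of size at least $D/(2\zeta)$, so $D\le\alpha/2$. Both conclusions follow.

(b) Take $h_i(x)=\mathbf 1\{x\le i\}$, for $0\le i\le n=2^\ell-1$, on $\{0,\dots,n\}$. Let the target be $h_n$ and let every point be a skill. Give mass $1-\gamma$ to $0$ and mass $\gamma/n$ to each other point. The points $1,\dots,n$ form a ladder with $r=1$, and the ERM choosing the smallest consistent $i$ is never lucky. If $m\le n$, then $(1-p)^m\ge\frac12$, and Lemma 11 gives $T\le4n<2^{\ell+2}$. □

**Proof of Proposition 6.** Use the student of Theorem 4 with $\alpha=c\epsilon/8$ and $\beta=\epsilon$, with one change. If $|S_t|<(1-\epsilon/2)m$, it *restarts*: it outputs an independent draw from the distribution of Lemma 10. A restart *succeeds* if its output has error at most $\alpha$. Given the past, this has probability at least $q=e^{-KR\ln(1/\epsilon)}$.

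Let $D_t$ be the deferred mass in round $t$. Then $\inf_{h\in\mathcal H}C(v_t,h)=cD_t$, and $cD_t\le J(h_t)$ for $t\ge1$. Call a round *faulty* if it is not representative or if $|S_t|/m$ differs from $1-D_t$ by more than $\epsilon/4$. By (T2) and Hoeffding's inequality, the assumed window makes its conditional probability at most $q\epsilon/4$. Condition on a good choice of the variables $E_g$.

If round $t$ is not faulty and causes no restart, then $D_t\le3\epsilon/4$. Inequality (9) gives $J(h_{t+1})\le cD_t+\alpha\le\epsilon/2$.

Now let $s=0$, or let round $s-1$ end in a successful restart. In both cases $cD_s\le\alpha$. We claim that no restart occurs from round $s$ onward until a round is faulty. Inductively, (9) gives $cD_t\le2\alpha$, so $D_t\le\epsilon/4$. If round $t$ is not faulty, then $|S_t|\ge(1-\epsilon/2)m$, which proves the claim.

It follows that, in rounds $0,\dots,T-1$, successful restarts number at most the faulty rounds. The expected number of all restarts is therefore at most $q^{-1}\cdot q\epsilon T/4=\epsilon T/4$.

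The variables $E_g$ fail to be good with probability at most $\epsilon/2$, and $J\le c<\frac12$ always. The average cost is thus at most $\frac\epsilon2+\frac12(\frac\epsilon2+\frac\epsilon4+\frac\epsilon4)=\epsilon$. □

## D PROOFS FOR SECTION 6

**Proof of Proposition 7.** (a) Run the one-inclusion rule on $S_t$. Condition on the past, and add one more independent query with its keep decision. By (T3), at most $d$ of the $m+1$ queries are both kept and mispredicted from the other kept queries. Exchangeability gives

$$\mathbb E\sum_jp_jv_{t,j}e_j(h_{t+1})\le\frac d{m+1}.$$

Thus $\mathbb EJ(h_1)\le d/m$, and by (3) each greedy round adds at most $d/m$ in expectation.

(b) Let $n_0=Kd\ln(1/\epsilon)/\epsilon$, $\rho=\min\{1,n_0/m\}$, and $\tau=\lfloor\epsilon m/(2d)\rfloor\ge1$. Use the one-inclusion rule, except after a pulse with $\rho<1$, when the student outputs any consistent member of $\mathcal H$.

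If $\rho=1$, the expected error after a pulse is at most $d/m\le\epsilon/2$. If $\rho<1$, realize the floor by marking each query independently with probability $\rho$ and keeping the marked queries along with the passed skills. The marked queries are an i.i.d. sample from $P$. There are at least $n_0/2$ of them, except with probability $e^{-n_0/8}$. By (T1), the expected error after the pulse is again at most $\epsilon/2$.

Since $J$ is at most the error, the per-round bound in (a) gives $\mathbb EJ(h_t)\le\epsilon/2+\tau d/m\le\epsilon$ for all $t$. The expected failed mass is then at most $\epsilon/c$. Each pulse forces at most $n_0\epsilon/c$ queries in expectation, so the dose is at most $n_0\epsilon/(cm\tau)$. □

**Proof of Theorem 8.** The class has VC dimension $d$, so Proposition 7 gives the achievability statements in (a) and (b).

Let $\nu=\lfloor d/2\rfloor$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The vector $w=\sum_{i\le\nu}(\mathbf e_{2i-1}-\theta_i\mathbf e_{2i})$ gives the point $s\mathbf e_{2i-1}+\mathbf e_{2i}$ the label $\mathbf 1\{s\ge\theta_i\}$. The thresholds $\theta_i$ can be chosen independently. Binary search over rational $s$ therefore gives $\nu$ jointly shattered trees of any depth, with anchor $(0,1)$. In particular, $k$ can be taken large enough for (6).

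Use separate ladders. Since $m\ge2d/\epsilon$, we have $n=\lceil2\gamma m/\nu\rceil\le4\gamma m/\nu$. Inequality (6) becomes

$$\frac1T+\frac{m\delta}\nu\ge\frac\nu{32\gamma m}.$$

Setting $\delta=0$ completes (a), and letting $T\to\infty$ completes (b).

For (c), use the merged ladder, for which $n\le m$. Given the past, a constant floor forces each query independently with probability at most $\rho$. Hence $b\le\binom mr\rho^r\le(m\rho)^r$. Letting $T\to\infty$ in (6) gives $(m\rho)^r\ge1/(8m)$. □

**Proof of Proposition 9.** Let $n_0=\lceil Kd\ln(1/\epsilon)/\epsilon\rceil$ and $q=(n_0+1)^{-d}$. Consider the labelings of the round's first $n_0$ inputs that extend to a member of $\mathcal H$ consistent with $S_t$. The student chooses one uniformly and outputs such an extension.

By Sauer's lemma there are at most $1/q$ such labelings, and the true one is among them. We can therefore couple the choice with a coin of bias $q$, independent of the traffic and the past, so that heads selects the true labeling. On heads, (T1) bounds the expected error by $\epsilon/2$.

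Let $\xi_t$ be the supremum of $\sum_jp_jv_{t,j}e_j(h)$ over members of $\mathcal H$ consistent with $S_t$. By (T1), a window of size $(d/\epsilon)^{O(d)}$ gives $\mathbb E\xi_t\le q\epsilon/2$. In particular, $\mathbb EJ(h_1)\le\epsilon$. Applying (3) on tails,

$$\mathbb EJ(h_{t+1})\le q\,\frac\epsilon2+(1-q)\Big(\mathbb EJ(h_t)+q\,\frac\epsilon2\Big).$$

By induction, $\mathbb EJ(h_t)\le\epsilon$ for all $t$. □
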